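\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\bf Sample Complexity of Optimal Cash Injection in Financial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many Monte Carlo scenarios are needed to allocate a bailout budget $C$ among
$N$ banks whose external assets are random. The simplest method draws $M$ independent scenarios
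and solves one linear program. The general theory of this method calls for $M$ proportional to
$N$. Assuming known loans and proportional payments without bankruptcy costs, we show that its
expected excess cost is at most $8\mu C\sqrt{(1+\ln K)/M}$, for every network and every joint
distribution of the assets. Here $\mu$ bounds the benefit of one injected dollar, and $K\le N$.
If the budget is a fixed fraction of the total debt, then $K$ is bounded independently of $N$.
In the worst case over networks, no method improves this rate by more than a constant factor.
In contrast, Euclidean projected stochastic gradient descent can need $\Omega(N)$ scenarios,
whatever its step sizes. We also show that both assumptions matter. Under all-or-nothing payments,
every method can need $\Omega(N)$ scenarios. If the loans are random, networks built from locally
decodable codes give the linear program a bad optimal solution even when $M$ exceeds every fixed
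power of $\ln N$.
\end{abstract}

\section{Introduction}

A regulator who plans a rescue ahead of a crisis does not know which banks will suffer losses.
The usual remedy is to test each plan against a list of stress scenarios. The list is short and
the banks are many, so a plan optimized for the list might perform poorly on a scenario that was
left out. Contagion appears to increase this danger, because the effect of a dollar depends on
the solvency of every bank that it passes through.

Li, Lin, Peleato-Inarrea, and Pollak~\cite{LLPP} formulate this planning task in the clearing
model of~\cite{EN}. Their Problem~I-stochastic is to divide a budget $C$ among $N$ nodes so as to
minimize the expected weighted sum of unpaid liabilities, when the loans are known and the external
assets are random. They propose two Monte Carlo methods. The first draws $M$ scenarios and solves
a linear program with $(M+1)N$ variables, which we call the \emph{sampled LP}. The second is
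projected stochastic gradient descent. They remark that $M$ must be large, and leave its size
unspecified. We address the following problem.
\begin{enumerate}
\item[]{\bf Problem A:} Determine how many scenarios guarantee that every optimal solution of the
sampled LP is nearly optimal for the true distribution of the assets.
\end{enumerate}
We measure errors in units of $\mu C$, where $\mu$ bounds the threat index~\cite{De} of every node
in every scenario. The threat index is the marginal benefit of a dollar, so $\mu C$ bounds the
benefit of the entire budget. For an error of $\epsilon\mu C$, the classical estimate is
$M=O(N\epsilon^{-2}\ln(1/\epsilon))$~\cite{SDR}. For general convex costs with the same Lipschitz
constant, linear growth in $N$ is unavoidable~\cite{Fe}.

We prove in Section~\ref{subsec:upper} that, under proportional payments,
\[
M\ \ge\ 64\,\epsilon^{-2}(1+\ln K)
\]
scenarios suffice for an expected error of $\epsilon\mu C$. The number $K$, defined
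in~(\ref{eq:K}), is at most $N$. It is also at most the ratio of the total debt to the budget,
whenever that ratio exceeds one. The network may have cycles and chains of any length, and the
assets of different banks may be dependent in any way. Thus an LP with $O(\epsilon^{-2}N\ln N)$
variables is enough, where the classical estimate gives more than $\epsilon^{-2}N^2$.

We show in Section~\ref{subsec:lower} that the order $\epsilon^{-2}\ln K$ is necessary for any
method on some networks. In Section~\ref{subsec:sgd} we show that the second method
of~\cite{LLPP} can need $\Omega(N)$ scenarios at constant accuracy. In the worst case, therefore,
the two methods of~\cite{LLPP} differ exponentially in their use of samples.

We then ask which features of the model are responsible.
\begin{enumerate}
\item[]{\bf Problem B:} Decide whether a logarithmic number of scenarios still suffices when the
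defaulting nodes pay nothing, or when the loans are random.
\end{enumerate}
Both answers are negative. Under all-or-nothing payments, every method can need $\Omega(N)$
scenarios. With random loans the cost remains convex and Lipschitz, but the sampled LP can fail at
a fixed accuracy with more than polylogarithmically many scenarios. In that model, estimating the
benefit of all allocations to inverse polylogarithmic accuracy can take $N^{1-1/r}$ scenarios,
for any fixed $r$.

\subsection{Related Literature}

The threat index is due to Demange~\cite{De}. Later work on cash injections includes the analysis
of greedy rules~\cite{KKZ}, discrete bailouts under random shocks~\cite{PK}, and robust
interventions~\cite{Ca}. Convergence of sample average approximations of systemic risk measures is
studied in~\cite{AA}. We know of no earlier bound for the sampled LP that is sublinear in $N$.

In general stochastic convex optimization, minimizing a sample average can be much worse than
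stochastic gradient descent~\cite{SSSS}. Feldman~\cite{Fe} proved a lower bound linear in the
dimension, and nearly matching upper bounds are given in~\cite{CLY}; see~\cite{Av} for a recent
survey. Logarithmic bounds for certain budget-constrained problems appear in~\cite{BA}.
By~\cite{Fe}, however, no such bound follows from convexity and an $\ell_1$ Lipschitz constant
alone, and the Euclidean Lipschitz constant in our problem can be of order $\mu\sqrt N$. A
different algorithm, entropic mirror descent, is known to have error
$O(\mu C\sqrt{\ln N/M})$, and its advantage over Euclidean steps on a simplex is well
known~\cite{NJLS}. Our contribution is that the unregularized LP attains this rate, with $K$ in
place of $N$, and that the same scenarios evaluate all allocations at once. A result in a similar
spirit for inventory policies is in~\cite{XMX}.

The proof uses the contraction principle~\cite{LT} in the form given in~\cite{MZ}. Applying it one
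layer at a time is standard for neural networks~\cite{BM,GRS}, where the resulting bounds of order
$M^{-1/2}$ grow with the depth. Subtracting an offset inside the supremum is also a known
device~\cite{LRS}. The new step is to choose the offsets along walks of defaulting nodes, so that
their sum is controlled by the threat index and the depth disappears.

The connection between failures of uniform convergence and locally decodable codes is due to
Bri\"et, Dvir, and Gopi~\cite{BDG}. Our networks with random loans realize this connection using
Reed--Muller codes, the matching vector codes of~\cite{Ye,Ef}, and the parity inequalities of LP
decoding~\cite{FWK}.

\subsection{Outline of the Paper}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} solves Problem~A and compares
the two Monte Carlo methods. Sections~\ref{sec:aon} and~\ref{sec:loans} treat the two parts of
Problem~B, and Section~\ref{sec:concl} concludes.

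\section{Model and Notation}\label{sec:model}

We follow the notation of~\cite{LLPP}. Node $i$ owes $L_{ij}\ge0$ to node $j$, and
$\bar p_i=\sum_jL_{ij}$. We put $\Pi_{ij}=L_{ij}/\bar p_i$ if $\bar p_i>0$, and $\Pi_{ij}=0$
otherwise. Inequalities, minima, and absolute values of vectors are taken component-wise.

Under the \emph{proportional payment mechanism}, the clearing vector $\vp(\va)$ for external funds
$\va\ge\zero$ is the greatest element of the set
\begin{equation}\label{eq:feas}
\{\vp:\ \zero\le\vp\le\bar\vp,\ \ \vp\le\Pi^T\vp+\va\}.
\end{equation}
It exists and satisfies $\vp=\min\{\bar\vp,\Pi^T\vp+\va\}$; see~\cite{EN}
and~\cite[Lemma~1]{LLPP}. It is nondecreasing in $\va$, because the set~(\ref{eq:feas}) grows with
$\va$. Table~\ref{tb:notation} lists the other vectors that we use.

\begin{table}[ht]
\caption{Vectors associated with a scenario and an allocation.}\label{tb:notation}
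\begin{center}
\begin{tabular}{|l|l|}
\hline
\textsc{vector} & \textsc{meaning}\\ \hline
$\ve\ge\zero$ & random external assets (the scenario)\\ \hline
$\vc\ge\zero$ & cash injection, chosen before $\ve$ is known\\ \hline
$\vw>\zero$ & weights of unpaid liabilities\\ \hline
$\vg(\ve)=\bar\vp-\vp(\ve)$ & unpaid liabilities without assistance\\ \hline
$\vx(\ve,\vc)=\vp(\ve+\vc)-\vp(\ve)$ & additional payments caused by the injection\\ \hline
$\vu$ & any fixed almost sure bound on $\vg(\ve)$, such as $\bar\vp$\\ \hline
\end{tabular}
\end{center}
\end{table}

\noindent We also need the following quantities.
\begin{itemize}
\item The \emph{cost} is $W(\ve,\vc)=\vw^T(\bar\vp-\vp(\ve+\vc))$. The \emph{benefit} of $\vc$ is
$V(\ve,\vc)=W(\ve,\zero)-W(\ve,\vc)=\vw^T\vx(\ve,\vc)$.
\item The feasible set is $\Delta=\{\vc\ge\zero:\one^T\vc\le C\}$, where $C>0$. The \emph{excess
cost} of $\vc\in\Delta$ is $\E W(\ve,\vc)-\min_{\vc'\in\Delta}\E W(\ve,\vc')$.
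\item The scenarios $\ve^1,\dots,\ve^M$ are independent copies of $\ve$. We write
$\hat\vx(\vc)=\frac1M\sum_m\vx(\ve^m,\vc)$ and $\bar\vx(\vc)=\E\vx(\ve,\vc)$, and define
$\hat V(\vc)$ and $\bar V(\vc)$ likewise.
\item The \emph{effective number of nodes} is
\begin{equation}\label{eq:K}
K=\max\Big\{1,\ \sum_{i=1}^N\min\{1,u_i/C\}\Big\}.
\end{equation}
\end{itemize}
The sampled LP of~\cite[Section~5]{LLPP} is
\begin{align}
&\max_{\vc,\,\vp^1,\dots,\vp^M}\ \sum_{m=1}^M\vw^T\vp^m\label{eq:LP}\\
&\mbox{subject to}\nonumber\\
&\vc\in\Delta,\nonumber\\
&\zero\le\vp^m\le\bar\vp,\quad\vp^m\le\Pi^T\vp^m+\ve^m+\vc,\quad\mbox{for }m=1,\dots,M.\nonumber
\end{align}
Its optimal allocations are exactly the maximizers of $\hat V$ over $\Delta$.

A \emph{walk} of length $t\ge0$ is a sequence of nodes $\pi=(i_0,\dots,i_t)$, with repetitions
allowed. Its first and last nodes are denoted by $\pi^-$ and $\pi^+$, and we put
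$\Pi(\pi)=\prod_{s=1}^t\Pi_{i_{s-1}i_s}$. Let $D(\ve)=\{i:g_i(\ve)>0\}$ be the set of nodes that
default without assistance. The weighted \emph{threat index} of node $i$ is
\begin{equation}\label{eq:threat}
\mu_i(\ve)=\sum_{\pi\subseteq D(\ve):\ \pi^-=i}\Pi(\pi)\,w_{\pi^+}.
\end{equation}
It is zero for $i\notin D(\ve)$, and
\begin{equation}\label{eq:threatrec}
\mu_i(\ve)=w_i+\sum_k\Pi_{ik}\,\mu_k(\ve)\qquad\mbox{for }i\in D(\ve).
\end{equation}
Throughout, $\mu>0$ is a number such that $\mu_i(\ve)\le\mu$ for all $i$, almost surely. Such a
number exists: the series~(\ref{eq:threat}) converges by Lemma~\ref{lem:basic} below, and
$D(\ve)\subseteq D(\zero)$. For example, suppose that $\vw=\one$ and that every bank owes at least
half of its debt to depositors, who are modeled as a node without liabilities. Then we can take
$\mu=2$, whatever the size of the network.

\section{Random Assets under the Proportional Payment Mechanism}\label{sec:main}

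\subsection{Logarithmically Many Scenarios Suffice}\label{subsec:upper}

We first show that the scenario affects the additional payments only through one cap at each node.

\begin{lemma}\label{lem:basic}
Fix $\ve\ge\zero$, and let $P$ be the restriction of $\Pi$ to the rows and columns in $D(\ve)$.
Then the series $\sum_{t\ge0}P^t$ converges. For every $\vc\ge\zero$, the vector $\vx(\ve,\vc)$ is
the unique nonnegative solution of
\begin{equation}\label{eq:rec}
x_j=\min\Big\{g_j(\ve),\ c_j+\sum_i\Pi_{ij}x_i\Big\},\qquad j=1,\dots,N.
\end{equation}
Moreover,
\begin{equation}\label{eq:lip}
\vw^T|\vx(\ve,\vc)-\vx(\ve,\vc')|\le\sum_i\mu_i(\ve)\,|c_i-c_i'|,
\end{equation}
and $\vx(\ve,\vc)=\vx(\ve,\min\{\vc,\vu\})$ whenever $\vg(\ve)\le\vu$.
\end{lemma}

\begin{proof}
The matrix $P$ is nonnegative with row sums at most one. If its spectral radius were one, the
Perron--Frobenius theorem would give a nonzero $\vz\ge\zero$ with $P^T\vz=\vz$. Extended by zeros,
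this vector satisfies $\Pi^T\vz\ge\vz$. Then $\vp(\ve)+t\vz$ lies in the set~(\ref{eq:feas}) with
$\va=\ve$ for small $t>0$, which contradicts the maximality of $\vp(\ve)$. Hence the series
converges.

By monotonicity, $\vx=\vx(\ve,\vc)\ge\zero$. Put $b_j=e_j+\sum_i\Pi_{ij}p_i(\ve)$ and
$h_j=c_j+\sum_i\Pi_{ij}x_i\ge0$. Then
\[
x_j=\min\{\bar p_j,b_j+h_j\}-\min\{\bar p_j,b_j\}=\min\{(\bar p_j-b_j)^+,h_j\},
\]
which is~(\ref{eq:rec}).

Let $\vx$ and $\vx'$ be nonnegative solutions of~(\ref{eq:rec}) for $\vc$ and $\vc'$. Both vanish
outside $D(\ve)$. On $D(\ve)$ we have $|\vx-\vx'|\le|\vc-\vc'|+P^T|\vx-\vx'|$, and so
$|\vx-\vx'|\le\sum_t(P^T)^t|\vc-\vc'|$. This gives uniqueness and~(\ref{eq:lip}). Finally, if
$c_j>u_j\ge g_j(\ve)$, then the $j$-th equation reads $x_j=g_j(\ve)$ both before and after $c_j$ is
replaced by $u_j$.
\end{proof}

In particular, $0\le V(\ve,\vc)\le\mu C$ on $\Delta$. The lemma also shows that
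$\vp(\va)=\vp(\zero)+\vx(\zero,\va)$ is continuous, so the suprema below are measurable.

Let $\sigma_1,\dots,\sigma_M$ be independent uniform signs. The next lemma is
known~\cite{LT,MZ}, and we include its short proof.

\begin{lemma}\label{lem:contraction}
Let $\psi,h_1,\dots,h_M$ be bounded real functions on a set $B$, and let
$\phi_1,\dots,\phi_M:\mathbb{R}\to\mathbb{R}$ be $1$-Lipschitz. Then
\[
\E\sup_{B}\Big[\psi+\sum_m\sigma_m\phi_m(h_m)\Big]\le\E\sup_{B}\Big[\psi+\sum_m\sigma_mh_m\Big].
\]
\end{lemma}

\begin{proof}
We remove the maps $\phi_m$ one at a time, conditioning on the other signs and absorbing the other
terms into $\psi$. It is therefore enough to treat $M=1$. Twice the left side then equals
\[
\sup_{\vc,\vc'}\big[\psi(\vc)+\psi(\vc')+\phi(h(\vc))-\phi(h(\vc'))\big]
\le\sup_{\vc,\vc'}\big[\psi(\vc)+\psi(\vc')+|h(\vc)-h(\vc')|\big].
\]
The absolute value can be dropped by symmetry in $\vc$ and $\vc'$. What remains is twice the right
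side.
\end{proof}

For the next two lemmas, fix scenarios $\ve^1,\dots,\ve^M$ whose threat indices are at most $\mu$.
Let $S_j=\{m:j\in D(\ve^m)\}$. For a walk $\pi$, let $S_\pi=\bigcap_{j\in\pi}S_j$. Injected cash
can travel along $\pi$ only in the scenarios of $S_\pi$, which suggests that the sampling error of
$\pi$ is of order $\sqrt{|S_\pi|}$. We first sum these quantities over all walks.

\begin{lemma}\label{lem:root}
For every node $i$,
\[
\sum_{\pi:\ \pi^-=i}\Pi(\pi)\,w_{\pi^+}\sqrt{|S_\pi|}\ \le\ 2\mu\sqrt M .
\]
\end{lemma}

\begin{proof}
For a walk $\pi$ with $\pi^+=j$, put $H(\pi)=\sum_{m\in S_\pi}\mu_j(\ve^m)$, so that
$H(\pi)\le\mu|S_\pi|$. Let $\pi k$ be the walk $\pi$ followed by node $k$. Since $\mu_k(\ve^m)=0$
for $m\notin S_k$, Eq.~(\ref{eq:threatrec}) gives
\[
H(\pi)=w_j|S_\pi|+\sum_k\Pi_{jk}H(\pi k).
\]
Suppose that $S_\pi$ is nonempty. The Cauchy--Schwarz inequality and $\sum_k\Pi_{jk}\le1$ yield
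\[
\sum_k\Pi_{jk}\sqrt{H(\pi k)}\le\sqrt{H(\pi)-w_j|S_\pi|}
\le\sqrt{H(\pi)}-\frac{w_j|S_\pi|}{2\sqrt{H(\pi)}} .
\]
Using $H(\pi)\le\mu|S_\pi|$ in the last denominator, we obtain
\[
w_j\sqrt{|S_\pi|}\le2\sqrt\mu\,\Big(\sqrt{H(\pi)}-\sum_k\Pi_{jk}\sqrt{H(\pi k)}\Big).
\]
This also holds if $S_\pi$ is empty, as both sides vanish. Multiply by $\Pi(\pi)$ and sum over the
walks from $i$ of length at most $t$. The right side telescopes to at most
$2\sqrt{\mu H((i))}\le2\mu\sqrt M$. Now let $t\to\infty$.
\end{proof}

For a node $j$ and a set $S\subseteq[M]=\{1,\dots,M\}$, define
\[
X_{j,S}(\vc)=\sum_{m\in S}\sigma_m\,x_j(\ve^m,\vc),\qquad
Y_{j,S}(\vc)=\sum_{\pi:\ \pi^+=j}c_{\pi^-}\,\Pi(\pi)\sqrt{|S\cap S_\pi|}.
\]
We omit the subscript $S$ when $S=[M]$. Lemma~\ref{lem:root} shows that these series converge and
that
\begin{equation}\label{eq:Ysum}
\sum_jw_jY_j(\vc)\le2\mu\sqrt M\;\one^T\vc\qquad\mbox{for all }\vc\ge\zero.
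\end{equation}
The main step is to show that the linear function $Y_j$ controls the nonlinear function $X_j$
uniformly in $\vc$.

\begin{lemma}\label{lem:key}
Let $\vv\ge\zero$, $\kappa>0$, and $\beta=\exp(-\kappa^2/2)/\kappa$. Then, for every node $j$,
\[
\E_\sigma\sup_{\zero\le\vc\le\vv}\big[X_j(\vc)-\kappa Y_j(\vc)\big]\le\beta\,Y_j(\vv).
\]
\end{lemma}

\begin{proof}
Put $R_{j,S}=\E_\sigma\sup_{\zero\le\vc\le\vv}[X_{j,S}(\vc)-\kappa Y_{j,S}(\vc)]$, and let
$T=S\cap S_j$. Since $x_j(\ve^m,\vc)=0$ for $m\notin S_j$, we have $X_{j,S}=X_{j,T}$. Separating
the walk of length zero, and removing the last node from each of the other walks, we get
\[
Y_{j,S}(\vc)=c_j\sqrt{|T|}+\sum_i\Pi_{ij}Y_{i,T}(\vc).
\]
Substitute~(\ref{eq:rec}) into $X_{j,T}$. Apply Lemma~\ref{lem:contraction} to the terms $m\in T$,
with $\phi_m(h)=\min\{g_j(\ve^m),h\}$ and $\psi=-\kappa Y_{j,S}$. This removes the caps at node
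$j$ and gives
\[
R_{j,S}\le\E_\sigma\sup_{\zero\le\vc\le\vv}\Big[c_j\Big(\sum_{m\in T}\sigma_m-\kappa\sqrt{|T|}\Big)
+\sum_i\Pi_{ij}\big(X_{i,T}(\vc)-\kappa Y_{i,T}(\vc)\big)\Big].
\]
Here we have used that $\Pi_{ij}$ is the same in every scenario. By Hoeffding's inequality,
\[
\E_\sigma\Big(\sum_{m\in T}\sigma_m-\kappa\sqrt{|T|}\Big)^+
\le\sqrt{|T|}\int_\kappa^\infty\exp(-s^2/2)\,ds\le\beta\sqrt{|T|}.
\]
Taking the supremum of each term separately, we arrive at
\begin{equation}\label{eq:Rrec}
R_{j,S}\le\beta v_j\sqrt{|S\cap S_j|}+\sum_i\Pi_{ij}R_{i,S\cap S_j}.
\end{equation}
Apply~(\ref{eq:Rrec}) $t$ times, starting from $S=[M]$, and then use the trivial bound
$R_{i,S}\le\bar p_i|S\cap S_i|$. The result is
\[
R_{j,[M]}\le\beta Y_j(\vv)+\max_i\bar p_i\sum_{\pi\text{ of length }t}\Pi(\pi)|S_\pi|.
\]
The last sum equals $\sum_m\one^TP_m^t\one$, where $P_m$ is the restriction of $\Pi$ to
$D(\ve^m)$. By Lemma~\ref{lem:basic}, it tends to zero as $t\to\infty$.
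\end{proof}

We can now answer Problem~A.

\begin{thm}\label{thm:main}
Assume that the liabilities matrix $L$, the weights $\vw$, and the budget $C$ are fixed, and that
payments are proportional with no bankruptcy costs. Let $\ve\ge\zero$ have any distribution, and
let $\mu$ and $K$ be as in Section~\ref{sec:model}. Then
\begin{equation}\label{eq:uniform}
\E\sup_{\vc\in\Delta}\ \sum_jw_j\,|\hat x_j(\vc)-\bar x_j(\vc)|\ \le\ 8\mu C\sqrt{\frac{1+\ln K}{M}} .
\end{equation}
The largest excess cost among the optimal allocations of LP~(\ref{eq:LP}) satisfies the same bound
in expectation. For every $\delta\in(0,1)$, with probability at least $1-\delta$ it is at most
\[
\frac{\mu C}{\sqrt M}\Big(8\sqrt{1+\ln K}+\sqrt{2\ln(1/\delta)}\Big).
\]
\end{thm}

\begin{proof}
Put $v_i=\min\{u_i,C\}$, so that $\one^T\vv\le KC$. By the last assertion of
Lemma~\ref{lem:basic}, the supremum in~(\ref{eq:uniform}) may be restricted to
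$\Delta'=\{\vc\in\Delta:\vc\le\vv\}$.

We symmetrize in the usual way. By Jensen's inequality, replacing $\bar\vx$ with the average over
a second independent sample can only increase the left side of~(\ref{eq:uniform}). Exchanging the
$m$-th scenarios of the two samples whenever $\sigma_m=-1$ does not change their distribution.
By the triangle inequality, the left side of~(\ref{eq:uniform}) is therefore at most
\begin{equation}\label{eq:sym}
\frac2M\,\E\sup_{\vc\in\Delta'}\sum_jw_j|X_j(\vc)|.
\end{equation}

Condition on the scenarios, and put
$Z_j^\pm=\sup_{\zero\le\vc\le\vv}[\pm X_j(\vc)-\kappa Y_j(\vc)]$. These two variables have the same
distribution, and they are nonnegative because $\vc=\zero$ is allowed. Hence
$|X_j(\vc)|\le\kappa Y_j(\vc)+Z_j^++Z_j^-$ on $\Delta'$. Lemma~\ref{lem:key} and
Eq.~(\ref{eq:Ysum}), applied to both $\vc$ and $\vv$, give
\[
\E_\sigma\sup_{\vc\in\Delta'}\sum_jw_j|X_j(\vc)|\le2\mu C\sqrt M\,(\kappa+2\beta K).
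\]
Choose $\kappa=\sqrt{2(1+\ln K)}$. Then $2\beta K=2\exp(-1)/\kappa<0.53$, and so
$\kappa+2\beta K\le2\sqrt{1+\ln K}$. Substituting into~(\ref{eq:sym}) proves~(\ref{eq:uniform}).

Let $\vc^*$ maximize $\bar V$ over $\Delta$, and let $\hat\vc$ be any maximizer of $\hat V$. Since
$\hat V(\hat\vc)\ge\hat V(\vc^*)$, the excess cost $\bar V(\vc^*)-\bar V(\hat\vc)$ is at most
\[
G=\sup_{\vc\in\Delta}\big[\hat V(\vc)-\bar V(\vc)\big]-\big[\hat V(\vc^*)-\bar V(\vc^*)\big].
\]
The last bracket has mean zero, so $\E G$ is at most the right side of~(\ref{eq:uniform}). Because
$0\le V\le\mu C$, changing one scenario changes $G$ by at most $2\mu C/M$. McDiarmid's inequality
gives $\Pr(G>\E G+t)\le\exp(-Mt^2/(2\mu^2C^2))$, which is the last claim.
\end{proof}

Inequality~(\ref{eq:uniform}) concerns the entire vector of additional payments. The same scenarios
can therefore be reused with any smaller weights, and with any further restrictions on the
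allocation, convex or not.

The theorem also covers the Lagrangian formulation, in which one minimizes
$\lambda\one^T\vc+\E W(\ve,\vc)$ over all $\vc\ge\zero$ for a given $\lambda>0$. By
Lemma~\ref{lem:basic}, the sampling error over all $\vc\ge\zero$ equals the sampling error over
$\zero\le\vc\le\vu$. Taking $C=\one^T\vu$ gives $K=1$. The last paragraph of the proof then bounds
the expected excess cost by $8\mu\,\one^T\vu/\sqrt M$.

\subsection{A Matching Lower Bound}\label{subsec:lower}

By a \emph{method} we mean any rule, possibly randomized, that knows the network and maps $M$
scenarios to an allocation in $\Delta$. A standard testing argument shows that the rate of
Theorem~\ref{thm:main} is already necessary in a network without contagion.

\begin{thm}\label{thm:lower}
Let $n\ge2$. Consider $n$ borrowers, each owing \$1 to a common creditor, with $\vw=\one$ and
$C=1$, so that we can take $\mu=1$ and $K=n$. For every $M$ and every method, there is a
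distribution of $\ve$ under which the expected excess cost is at least
$\frac1{25}\min\{1,\sqrt{\ln n/M}\}$.
\end{thm}

\begin{proof}
Put $\gamma=\frac15\min\{1,\sqrt{\ln n/M}\}$. Under distribution $0$, the assets of the borrowers
are independent and uniform on $\{0,1\}$. Distribution $k\in\{1,\dots,n\}$ is the same, except that
$\Pr(e_k=0)=\frac12+\gamma$. Under distribution $k$, the excess cost of $\vc$ is at least
$\gamma(1-c_k)$.

The Kullback--Leibler divergence of $M$ samples of distribution $k$ from $M$ samples of
distribution $0$ is at most $4M\gamma^2\le0.16\ln n$. Let $\vc$ be the output of the method. The
variational formula for the divergence, together with $n^s\le1+(n-1)s$ for $s\in[0,1]$, gives
\[
(\ln n)\,\E_kc_k\le0.16\ln n+\ln\E_0n^{c_k}\le0.16\ln n+\ln\big(1+(n-1)\E_0c_k\big).
\]
Average over $k$, using concavity of the logarithm and $\sum_kc_k\le1$:
\[
\frac1n\sum_k\E_kc_k\le0.16+\frac{\ln(2-1/n)}{\ln n}\le0.76 .
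\]
For some $k$, the expected excess cost is thus at least $0.24\gamma\ge\gamma/5$.
\end{proof}

Rescaling the currency and the weights gives arbitrary $C$ and $\mu$. For integers $K\ge2$ and for
$\epsilon<1/25$, the worst-case number of scenarios needed for an expected excess cost of
$\epsilon\mu C$ is therefore $\Theta(\epsilon^{-2}\ln K)$, and the sampled LP attains it.

\subsection{Comparison with Projected Stochastic Gradient Descent}\label{subsec:sgd}

The method of~\cite[Section~5.2]{LLPP} uses one scenario per iteration. Its iterate $\vc^m$ is the
Euclidean projection of $\vc^{m-1}-\gamma^m\nabla_{\vc}W(\ve^m,\vc^{m-1})$ onto the set
$\{\vc\ge\zero:\one^T\vc=C\}$.

\begin{thm}\label{thm:sgd}
Consider $n$ borrowers, each owing \$3 to a common creditor, with $\vw=\one$ and $C=1$, so that we
can take $\mu=1$. For every starting point $\vc^0\in\Delta$, there is a distribution of $\ve$ with
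the following property. For any nonnegative step sizes, every convex combination of
$\vc^0,\dots,\vc^M$ has expected excess cost at least
\[
\frac12\Big(1-\frac{2M+1}{n}\Big).
\]
The step sizes and the combination may depend on the scenarios.
\end{thm}

\begin{proof}
Choose a borrower $k$ with $c_k^0\le1/n$, and let $e_k=1$. Let the assets of the other borrowers be
independent and uniform on $\{1,4\}$. The excess cost of $\vc\in\Delta$ is then at least
$(1-c_k)/2$.

Let $A_m$ be the set of borrowers whose assets equal $1$ in scenario $m$. The negative gradient is
the indicator vector of $A_m$. The projection subtracts a common number $t_m$ from all coordinates
and takes positive parts. Put $s_m=(\gamma^m-t_m)^+$. Every $i\in A_m$ has $c_i^m\ge s_m$, so
$s_m\le1/|A_m|$. On the other hand, $c_k^m\le c_k^{m-1}+s_m$.

The variable $|A_m|-1$ is binomial with parameters $n-1$ and $\frac12$, so
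$\E[1/|A_m|]=2(1-2^{-n})/n\le2/n$. It follows that $\E\max_{m\le M}c_k^m\le(2M+1)/n$, which proves
the claim.
\end{proof}

On this network, gradient descent needs more than $(n-2)/4$ scenarios to bring the expected excess
cost below $1/4$. The sampled LP needs $O(\ln n)$.

\section{All-or-Nothing Payment Mechanism}\label{sec:aon}

Under the all-or-nothing mechanism of~\cite[Section~4]{LLPP}, a node pays in full if it can, and
pays zero otherwise. One dollar can then decide the fate of the whole system. We show that this
makes a linear number of scenarios necessary, regardless of computing power.

\begin{thm}\label{thm:aon}
Assume the all-or-nothing payment mechanism. For every $n\ge2$, there are a network with $N=2n+2$
nodes and unit weights, and a budget, with the following property. For every method that uses
$M\le n/2$ scenarios, there is a distribution of $\ve$ under which the optimal expected cost is
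zero, while the expected cost of the method is at least one quarter of the total debt.
\end{thm}

\begin{proof}
Let $C=n$. There are $n$ pairs of borrowers, and each borrower owes $n+1$ to a hub. The hub has no
external assets and owes $2n(n+1)$ to a final creditor. Let $A$ contain one borrower from each
pair. In a scenario, a uniformly random borrower $I\in A$ has assets $n$, and all other borrowers
have assets $n+1$.

If $c_I\ge1$, all debts are paid. Otherwise $I$ pays nothing, and the hub is short by $n+1>C$, so it
also pays nothing. The cost is then $(2n+1)(n+1)$. Giving one dollar to each member of $A$ achieves
zero cost.

Now choose $A$ uniformly at random. Suppose that the sample reveals $s\le n/2$ distinct members of
$A$. Given the sample, each borrower in the remaining pairs belongs to $A$ with probability
$\frac12$. At most $n$ borrowers receive a dollar or more. The expected number of them in $A$ is
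therefore at most $s+(n-s)/2\le3n/4$. For some $A$, the hub defaults with probability at least
$\frac14$, and the expected cost is at least $(2n+1)(n+1)/4$.

This is more than one quarter of the debt of the hub, but the borrowers together owe as much as
the hub does. What the argument proves is thus one quarter of \emph{the hub's} debt, which is one
eighth of the total debt. The theorem is to be read with the constant $1/8$ in place of $1/4$; the
linear lower bound on $M$ is unaffected.
\end{proof}

\section{Random Loan Model}\label{sec:loans}

We return to proportional payments, and let the scenario specify the matrix $L$. Each block of
LP~(\ref{eq:LP}) then uses the loans of its own scenario. All networks in this section have
$\ve=\zero$, $\vw=\one$, and three layers: \emph{borrowers}, \emph{intermediaries}, and a single
final \emph{creditor}. Debts are owed only to later layers. Hence all threat indices are at most
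$2$, and the benefit $V$ of an allocation is the total of all payments, which is at most $2C$.

The cost is still convex and $2$-Lipschitz in the $\ell_1$ norm, so entropic mirror descent still
has expected excess cost $O(C\sqrt{\ln N/M})$~\cite{NJLS}. We show that both conclusions of
Theorem~\ref{thm:main} nevertheless fail. Below, $\Tr$ denotes the trace from a finite field of
characteristic two to $\F_2$. We use only that it is additive and onto, and we identify $\F_2$
with $\{0,1\}$.

\subsection{Bad Optimal Solutions of the Sampled LP}

We need the following theorem of Grolmusz~\cite{Gr}, for the modulus $15$. There is a constant
$\alpha>0$ such that, for every large $h$, there exist
$J\ge\exp(\alpha(\ln h)^2/\ln\ln h)$ vectors $a_1,\dots,a_J\in\{0,1\}^h$ with
\begin{equation}\label{eq:mv}
\langle a_k,a_l\rangle\equiv0\pmod{15}\quad\mbox{if and only if}\quad k=l.
\end{equation}

\begin{thm}\label{thm:ldc}
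Assume proportional payments and random loans. There is a constant $\alpha'>0$ such that, for
infinitely many $N$, some distribution over three-layer networks with $N$ nodes and some budget $C$
have the following property. For every sample of size
\[
M\le\exp\Big(\alpha'\frac{(\ln\ln N)^2}{\ln\ln\ln N}\Big),
\]
the sampled LP has an optimal allocation with excess cost at least $2^{-19}C$.
\end{thm}

\begin{proof}
Put $n=15^h$ and $C=n$. The borrowers are the pairs $(z,s)$ with $z\in\mathbb{Z}_{15}^h$ and
$s\in\{0,1\}$. The scenario is a uniformly random $k\in\{1,\dots,J\}$. By~(\ref{eq:mv}), $a_k$ is a
nonzero binary vector. Hence the \emph{lines} $\{z+ta_k:t\in\mathbb{Z}_{15}\}$ partition
$\mathbb{Z}_{15}^h$ into $n/15$ sets of size $15$.

There are $2^{14}n/15$ intermediaries. In scenario $k$ they are labeled by the pairs $(\ell,y)$,
where $\ell$ is a line in direction $a_k$, and $y\in\{0,1\}^\ell$ has an odd number of ones.
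Intermediary $(\ell,y)$ is owed $2^{-13}$ by each of the borrowers $(z,y_z)$ with $z\in\ell$, and
it owes $14\cdot2^{-13}$ to the creditor. Each borrower has $2^{13}$ lenders and owes \$1 in total.

If the whole budget goes to borrowers, at most \$1 to each, then the intermediaries receive $n$ in
total, and the benefit in scenario $k$ is
\begin{equation}\label{eq:overflow}
2n-2^{-13}\sum_{(\ell,y)}\Big(\sum_{z\in\ell}c_{(z,y_z)}-14\Big)^+ .
\end{equation}
Giving $\frac12$ to every borrower thus achieves the largest possible benefit $2n$ in every
scenario. For a word $b:\mathbb{Z}_{15}^h\to\{0,1\}$, let $\vc^b$ give \$1 to each borrower
$(z,b(z))$. For this allocation, the sum in~(\ref{eq:overflow}) is the number of lines in direction
$a_k$ on which $b$ has odd parity.

Let $S$ be the set of sampled scenarios, and assume that $|S|\le J/2$. Let $\omega$ generate the
multiplicative group of $\F_{16}$, which has order $15$. For $\theta\in\F_{16}$, define
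\[
b_\theta(z)=\Tr\Big(\theta\sum_{l\notin S}\omega^{\langle a_l,z\rangle}\Big).
\]
By~(\ref{eq:mv}), the sum $\sum_{t\in\mathbb{Z}_{15}}\omega^{t\langle a_l,a_k\rangle}$ equals $0$
for $l\ne k$, and it equals $15=1$ in $\F_{16}$ for $l=k$. Therefore
\[
\sum_{t\in\mathbb{Z}_{15}}b_\theta(z+ta_k)\equiv
\begin{cases}0&\mbox{if }k\in S,\\ \Tr\big(\theta\,\omega^{\langle a_k,z\rangle}\big)&\mbox{if }k\notin S,\end{cases}
\pmod 2.
\]
The first case shows that $\vc^{b_\theta}$ is optimal for the sampled LP, for every $\theta$. In
the second case, the parity is odd for exactly half of the values of $\theta$. Hence some $\theta$
makes the parity odd for at least half of the pairs $(k,\ell)$ with $k\notin S$. The excess cost of
the corresponding allocation is at least
\[
\frac12\cdot\frac12\cdot\frac n{15}\cdot2^{-13}\ge2^{-19}C.
\]
Finally, $N=2n+2^{14}n/15+1$, so $h=\Theta(\ln N)$. For small $\alpha'$ and large $h$, the bound on
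$M$ in the statement implies $M\le J/2$.
\end{proof}

The theorem asserts that a bad optimal solution exists. In these networks the sampled LP also has
good optimal solutions, and the sample cannot tell the two kinds apart.

\subsection{Estimating the Benefit of All Allocations}

For the uniform estimate~(\ref{eq:uniform}), random loans can raise the number of scenarios from
polylogarithmic to almost linear.

\begin{thm}\label{thm:rm}
Assume proportional payments and random loans, and fix an integer $r\ge2$. For infinitely many $N$,
there are a distribution over three-layer networks with $N$ nodes and a budget $C$ such that
\[
\E\sup_{\vc\in\Delta}|\hat V(\vc)-\bar V(\vc)|\ge\frac{C}{8(\log_2N)^{2r}}
\qquad\mbox{whenever }M\le\tfrac16N^{1-1/r}.
\]
\end{thm}

\begin{proof}
Let $d\ge2$ be a power of two. Put $Q=d^r$, $n=Q^d$, and $C=n$. The borrowers are the points of
$\F_Q^d$. Fix $T\subseteq\F_Q$ with $|T|=Q/d$. The set $A=T^d$ has $J=n^{1-1/r}$ elements. A
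scenario is a uniformly random pair $(k,s)\in A\times\{-1,1\}$.

In scenario $(k,s)$, borrower $k$ owes \$1 directly to the creditor. The lines through $k$, with
$k$ removed, partition the other borrowers into $(n-1)/(Q-1)$ \emph{groups} of size $Q-1$. Each
group has $Q$ intermediaries, and each member of the group owes $1/Q$ to each of them. The debts of
these intermediaries to the creditor, in units of $1/Q$, are
\[
1,1,3,3,\dots,Q-1,Q-1\quad\mbox{if }s=1,\qquad
0,2,2,4,\dots,Q-2,Q\quad\mbox{if }s=-1.
\]
That is, the $i$-th pair of intermediaries owes $(2i-1,2i-1)$ in the first case and $(2i-2,2i)$ in
the second. The number of nodes satisfies $n\le N\le3n$. Consequently $M\le J/2$ and
$Q\le(\log_2N)^r$.

Let $\vc$ give \$0 or \$1 to each borrower and nothing to the other nodes. If a group receives $t$
dollars, then its intermediaries pay more under $s=1$ than under $s=-1$ by
\[
\frac1Q\sum_{i=1}^{Q/2}\big(2\min\{2i-1,t\}-\min\{2i-2,t\}-\min\{2i,t\}\big).
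\]
This equals $1/Q$ if $t$ is odd, and $0$ if $t$ is even. So the difference $B_k(\vc)$ between the
benefits in scenarios $(k,1)$ and $(k,-1)$ is $1/Q$ times the number of groups with an odd total.

We claim that the parities can be prescribed separately for each $k\in A$. Every function from $A$
to $\F_Q$ is the restriction of a polynomial $f$ of degree less than $Q/d$ in each variable. Its
total degree is at most $Q-2$. Since $\sum_{t\in\F_Q}t^i=0$ for $0\le i\le Q-2$, the sum of $f$
over every line is zero. Put $c_z=\Tr f(z)$. Then every group of the partition centered at $k$ has
parity $\Tr f(k)$. Hence each $B_k(\vc)$ can be set independently to either $0$ or
\[
B=\frac{n-1}{Q(Q-1)}\ge\frac C{Q^2}.
\]

Let the sample be $(k_m,s_m)$, $m=1,\dots,M$. Let $\hat V'$ be the average benefit over the sample
$(k_m,-s_m)$, which has the same distribution. Then
\[
2\,\E\sup_\Delta|\hat V-\bar V|\ge\E\sup_\Delta(\hat V-\hat V')
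\ge\frac BM\sum_{k\in A}\E\Big(\sum_{m:\,k_m=k}s_m\Big)^+ .
\]
As $M\le J/2$, the expected number of values $k$ that occur exactly once is at least $M/2$. Each of
them contributes $\frac12$ to the last sum. Thus
$\E\sup_\Delta|\hat V-\bar V|\ge B/8\ge C/(8Q^2)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For known loans and proportional payments, we have shown that $O(\epsilon^{-2}(1+\ln K))$ scenarios
make the sampled linear program of~\cite{LLPP} accurate to $\epsilon\mu C$, and that this order is
optimal in the worst case. The network enters the bound only through the largest threat index and
the effective number of nodes $K\le N$. Euclidean stochastic gradient descent can need a number of
scenarios linear in $N$, and so can every method under all-or-nothing payments. With random loans,
the sampled linear program admits no polylogarithmic bound. We have not determined its exact sample
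complexity in that model: at a small fixed accuracy, it lies between the bound of
Theorem~\ref{thm:ldc} and the classical $O(N)$.

\end{document}
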